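# Converse jury theorems for the median and the average

Claude

*Autonomous unpublished manuscript*

---

Imagine a panel that must estimate one or more variables. Dietrich and List have shown that the median estimate becomes more accurate as the panel grows, provided that the members' judgments are independent and identically distributed given the situation, and that the members tend to be competent. Which other rules can offer such a guarantee? I require only that, under these assumptions, the panel never be less accurate than one member. First, if accuracy is the probability of hitting the true value, and the variable has at least three possible values, then the median is the only anonymous deterministic rule that qualifies. Secondly, for a real variable and a symmetric, monotone penalty for errors, an anonymous deterministic rule can qualify only if the penalty is all-or-nothing or convex. For convex penalties of subexponential growth, that rule must be the average. Finally, I return to the probability of hitting the truth and require consistency across variables. Unless the consistent evaluations are closed under medians, a consistent rule that is asymptotically infallible for competent individuals must sometimes fall short of one member. I determine the least possible worst-case shortfall for large panels. For three positive variables related by $z=x\times y$, it is exactly $1/5$.

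---

## 1. Introduction

Within weeks of Galton's 1907 report on a weight-judging competition, *Nature* printed a letter from R. H. Hooker entitled "Mean or median" [1, 2]. Galton had summarized the crowd's guesses by their median, and Hooker wondered whether the average might serve better. Both took it for granted that these were the two serious candidates.

Dietrich and List [3] have recently compared aggregation rules on three counts: consistency, non-manipulability and truth-tracking. On the last count they prove two jury theorems for the median. The *idealized* one (their Theorem 4) assumes that individuals are competent in every situation. The *realistic* one (their Theorem 5) allows misleading situations and assumes only a *tendency* to be competent. It concludes that larger groups are at least as likely as smaller ones to find the true value.

Table 1 gives an example. The true value is $0$. With probability $2/3$ the situation is favourable, and each individual reports $0$ with probability $2/3$ and $1$ otherwise. With probability $1/3$ it is misleading, and each reports $0$ with probability $1/3$ and $10$ otherwise.

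**Table 1: One individual compared with a group of three**

| | Probability of the true value | Expected squared error |
|---|---|---|
| One individual | 0.556 | 22.4 |
| Median of three | 0.580 | 24.9 |
| Average of three | 0.210 | 17.4 |

Each rule beats a single individual on one measure and loses on the other. This suggests reading the realistic jury theorem backwards, as a desideratum, and asking which rules meet it. I will consider three questions.

- Is any rule other than the median guaranteed to hit the truth at least as often as one individual?
- Which other measures of accuracy permit such a guarantee, and for which rules?
- Can the guarantee be combined with consistency across issues, and if not, by how much must it fail?

The closest earlier work is [3], which builds on [4, 5]. Those papers show that the median or majority rule suffices, whereas I ask what is necessary. Existing characterizations of medians and quantiles assume strategy-proofness or ordinal invariance [6–8]. Lotteries over order statistics similarly arise in statistics under an equivariance assumption [9]. Here such properties are conclusions. Majority rule is optimal in the classical symmetric binary model [10], but I require only that a rule match one individual.

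That averaging helps under convex penalties is a classical consequence of Jensen's inequality. Mattei and Garreau [11] also show how averaging can fail without convexity, and Barczy and Páles [12] study quasi-arithmetic means. These works fix the form of the rule, while Theorem 3 ranges over all anonymous deterministic rules.

The results on consistency are related to [3, 13–15], which assume issuewise independence or strategy-proofness, and to the comparison of particular procedures in [16]. To my knowledge, the characterizations below and the exact price of consistency are new. Proofs are collected in the supplementary material at the end.

## 2. The model

I use the framework of [3]. There is a set $X$ of $k$ issues, a linearly ordered set $V$ of values, and a non-empty set $\mathcal J$ of *consistent* evaluations $J:X\to V$. The *possible values* of issue $x$ form the set $V_x=\{J(x):J\in\mathcal J\}$, assumed to have at least two elements. The running example has three positive real variables, productivity $x$, employment $y$ and GDP $z$, with the constraint $z=x\times y$.

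A *rule* for $n$ individuals assigns an evaluation to every profile in $\mathcal J^n$. Rules are deterministic unless called *randomized*. A randomized rule assigns a finite lottery over evaluations, so deterministic rules are a special case. A rule is *anonymous* if reordering the profile never changes its output. It is *collectively rational* if its output is always consistent.

An *environment* is a finite list of *situations*, each with positive probability. A situation $(S,\mu)$ consists of a true evaluation $S\in\mathcal J$ and a finitely supported distribution $\mu$ on $\mathcal J$. Given the situation, the individuals' evaluations are drawn independently from $\mu$. This is the model of [3] with independence and homogeneity built in. Finiteness avoids questions of measurability and makes the necessity results stronger.

For an issue $x$, the probabilities of underestimating and overestimating are
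$$l=\mu\big(J(x)<S(x)\big),\qquad r=\mu\big(J(x)>S(x)\big).$$
Both depend on the situation. Individuals are *competent* on $x$ if $l,r<\frac12$ in every situation. They *tend to be competent* on $x$ if, for every $t<\frac12$,
$$P(l=t)\ge P(l=1-t)\quad\text{and}\quad P(r=t)\ge P(r=1-t).$$
Except in Section 4, *accuracy* on $x$ is the overall probability of assigning the true value to $x$.

**Non-inferiority on $x$:** In every environment in which individuals tend to be competent on $x$, the group is at least as accurate on $x$ as a single individual.

Since one individual is a group of size one, the realistic jury theorem implies that the median is non-inferior on every issue for every odd $n$.

## 3. Accuracy on a single issue

Fix an issue $x$. There may be other issues, and the collective judgment on $x$ may depend on the individual judgments about them in any way.

**Theorem 1:**

(a) If $x$ has at least three possible values, an anonymous rule for $n$ individuals is non-inferior on $x$ if and only if $n$ is odd and the rule always selects the median on $x$.

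(b) For any $x$, consider an anonymous rule for all odd group sizes under which a group of one adopts its member's evaluation. Its accuracy on $x$ weakly increases with group size, in every environment in which individuals tend to be competent on $x$, if and only if it always selects the median on $x$.

Part (b) is an exact converse of the increasing-accuracy conclusion of the realistic jury theorem. Part (a) needs only one group size. It excludes the average, trimmed averages, anonymous plurality rules other than the median, and all other quantile rules. It also links two challenges that [3] treats separately. An anonymous rule that is non-inferior on a many-valued issue is automatically independent of the other issues and non-manipulable on that issue.

Three values are needed in (a). On a binary issue with $n=7$, the rule that follows the majority except that it reverses every 4–3 split is also non-inferior.

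Anonymity and determinism can both be dropped. For a randomized rule $F$, let its *symmetrization* $\bar F$ apply $F$ to a uniformly random reordering of the profile. The two rules are equally accurate in every environment.

**Theorem 2:** A randomized rule $F$ is non-inferior on $x$ if and only if there are numbers $b_0,\dots,b_n\in[0,1]$ such that:

(i) whenever $i$ individuals submit values below $s\in V_x$ and $j$ submit values at most $s$, the rule $\bar F$ assigns $s$ to $x$ with probability $b_j-b_i$;

(ii) $b_0=0$, and $b_j+b_{n-j}=1$ for all $j$;

(iii) the polynomial $\phi(t)=\sum_j b_j\binom nj t^j(1-t)^{n-j}$ satisfies $\phi(t)\le t$ for $0\le t\le\frac12$.

For odd $n$, the median is at least as accurate on $x$ as any such rule, in every environment in which individuals tend to be competent on $x$.

With three or more possible values, (i) says that $\bar F$ selects the $j$th lowest submitted value with probability $b_j-b_{j-1}$. So it is a fixed, symmetric lottery over quantile rules. The uniform lottery, with $\phi(t)=t$, is a *random dictatorship*.

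One might suspect that these results exploit environments in which individuals are hopeless on the other issues. Say that $x$ *determines* $y$ if any two consistent evaluations that agree on $x$ also agree on $y$. In the GDP example, no variable determines another.

**Proposition 1:** If $x$ determines no other issue, non-inferiority on $x$ is equivalent to the same requirement restricted to environments in which individuals tend to be competent on *every* issue. This also holds for the measures of accuracy in the next section.

## 4. The challenge of measuring accuracy

For the weight of an ox, we care about the size of an error. Suppose now that $V=V_x=\mathbf R$. A *penalty function* is a function $\rho:\mathbf R\to[0,\infty)$ that is even, weakly increasing on $[0,\infty)$ and not identically zero, with $\rho(0)=0$. No continuity is assumed. A judgment $v$ incurs the penalty $\rho(v-S(x))$.

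A rule is *$\rho$-non-inferior* on $x$ if the group's expected penalty is at most one individual's whenever individuals tend to be competent on $x$. Ordinary non-inferiority corresponds to an *all-or-nothing* penalty, which is the same for every non-zero error.

**Theorem 3:** Let $n\ge2$. An anonymous rule that is $\rho$-non-inferior on $x$ exists if and only if one of the following holds.

(a) The penalty is all-or-nothing and $n$ is odd. The rule must then select the median on $x$.

(b) The penalty is convex. Averaging is then $\rho$-non-inferior. If $\log\rho(e)/e\to0$ as $e\to\infty$, the rule must select the average on $x$.

So, among penalties of subexponential growth, the two candidates of 1907 are the only ones. Under absolute error, squared error, or any power $|e|^q$ with $q\ge1$, the average is the unique solution. For a power $0<q<1$, or a capped squared error, there is no solution. Nor is there one if a judgment counts as correct whenever it lies within some fixed positive tolerance of the truth, however small.

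The growth condition in (b) cannot simply be omitted. For $\rho(e)=\cosh e-1$, the rule $\log\big(\frac1n\sum_i\exp J_i(x)\big)$ also qualifies.

## 5. The challenge of inconsistency

I now return to the probability of hitting the truth and consider all issues together. As in [3], a partial evaluation is *minimal inconsistent* if it has no consistent extension but each of its proper restrictions has one.

Link two issues if both belong to the domain of some minimal inconsistent partial evaluation, and call the connected components of this graph *blocks*. An evaluation is consistent exactly when its restriction to each block is consistent.

A block is *median-closed* if the issuewise median of any three consistent evaluations is consistent on that block. The problem is median-closed if every block is. The GDP example has one block, and it is not median-closed: the median of $(2,1,2)$, $(1,2,2)$ and $(1,1,1)$ is $(1,1,2)$.

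**Theorem 4:** Let a randomized rule be collectively rational and non-inferior on every issue. On each issue in a block that is not median-closed, its symmetrization is a random dictatorship. The group is therefore exactly as accurate there as one individual, in every environment. Conversely, for odd $n$, using the median on the median-closed blocks and a dictator on the others is collectively rational and non-inferior on every issue.

On a block that is not median-closed, then, a consistent group that is never worse than one member is also never better. The theorem assumes no anonymity, neutrality, independence or monotonicity. It applies to every problem that is non-simple in the sense of [3], meaning that some minimal inconsistent partial evaluation involves at least three issues. It also applies to some simple problems, such as two real variables with $y=x^2$.

The measure of accuracy matters here. If errors in the GDP example are measured by squared differences of logarithms, Theorem 3 selects the geometric mean, which respects the constraint.

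## 6. The price of consistency

Suppose we insist on consistency and also want large groups to do well when individuals are competent. How much of non-inferiority must we give up?

Consider rules defined for all odd $n$. Call such a rule *asymptotically infallible* if its accuracy on each issue tends to $1$ whenever individuals are competent on every issue. Its *shortfall* $\sigma_n$ is the supremum of one individual's accuracy on $x$ minus the group's. The supremum is over all issues $x$ and all environments in which individuals tend to be competent on $x$.

The premise-based rule proposed in [3] takes medians of $x$ and $y$ and multiplies them. It is consistent and asymptotically infallible, but its shortfall tends to $1$. Indeed, let individuals report $(2,1,2)$ and $(1,2,2)$ with probability $\frac12-\epsilon$ each, and $(1,1,1)$ otherwise. If the true value of $z$ is $2$, an individual is almost always right about it, while a large group is almost always wrong.

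To describe the best that can be done, take a profile of odd length. Let $l_x$ and $r_x$ be the fractions of individuals strictly below and strictly above the median on $x$. Define the *price of consistency* $\pi$ as the least $L\ge0$ with the following property. For every such profile, there is a lottery over consistent evaluations that departs from the median on each issue $x$ with probability at most
$$L+\min(l_x,L)+\min(r_x,L).\tag{$*$}$$

**Theorem 5:** Every collectively rational and asymptotically infallible randomized rule has $\liminf_n\sigma_n\ge\pi$. Some such rule has $\sigma_n\to\pi$, and it can be chosen deterministic if anonymity is not required.

**Theorem 6:** For a median-closed problem, $\pi=0$. For every other problem with $k$ issues,
$$\frac1{k+2}\le\pi\le\frac{k-1}{3k-2}.$$
Both bounds are attained for each $k\ge2$. The lower bound is attained by every problem that is not median-closed and in which any possible values of any $k-1$ issues can be completed consistently.

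In the GDP example the price is therefore $1/5$, and the proof supplies an optimal rule.

1. If the three medians are consistent, adopt them.
2. Otherwise, with probability $2/5$, adopt the evaluation of a random member.
3. With the remaining probability, choose two variables at random, adopt their medians, and derive the third.

A more modest ambition does not remove the conflict. For $0\le\theta\le1$, say that a rule *removes a share $\theta$ of errors* if the following holds whenever individuals are competent on every issue. On each issue, the limit superior of the group's error probability is at most $1-\theta$ times one individual's.

**Proposition 2:** If the problem is not median-closed, every collectively rational randomized rule that removes a share $\theta$ of errors has $\liminf_n\sigma_n\ge\theta/(k+2)$. This bound is attained when $\pi=1/(k+2)$.

## 7. Concluding remarks

The tendency to be competent was introduced to make jury theorems more realistic. It admits so many environments that even matching one individual severely restricts the aggregation rule. For anonymous rules on a real variable, with penalties of subexponential growth, only the median and the average remain. Which of them remains depends on how errors are penalized.

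The results concern guarantees over this whole class of environments. A designer who knows more, for instance that misleading situations produce only small errors, may have other options. I have also confined Theorem 3 to penalties that depend only on the size of the error.

## Supplementary material: proofs

### A. Preliminaries

I write $tJ+(1-t)K$ for the distribution giving probabilities $t$ and $1-t$ to the evaluations $J$ and $K$. For a given rule and issue $x$, let $p_\mu(s)$ be the probability that the group assigns $s$ to $x$ when evaluations are drawn independently from $\mu$.

For odd $n$, put $\psi(t)=P(\mathrm{Bin}(n,t)>n/2)$. Then $\psi(1-t)=1-\psi(t)$. The derivative $\psi'$ is proportional to $(t(1-t))^{(n-1)/2}$, so $\psi$ is increasing, and convex on $[0,\frac12]$. In particular $\psi(t)\le t$ on that interval. In any situation, the median is correct with probability $1-\psi(l)-\psi(r)$.

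**Lemma 1** (cf. [17]). If a symmetric function $f:\mathcal J^n\to\mathbf R$ has expectation zero under independent sampling from every finitely supported $\mu$, then $f=0$.

*Proof.* On a fixed finite support, the expectation is a homogeneous polynomial in the weights of $\mu$. It vanishes on the simplex, and hence identically. Its coefficients are positive multiples of the values of $f$. ∎

**Lemma 2.** Suppose $\beta(1-t)=-\beta(t)$ on $[0,1]$, and $\beta\ge-\eta$ on $[0,\frac12]$, where $\eta\ge0$. If individuals tend to be competent on $x$, then $E\beta(l)\ge-\eta$ and $E\beta(r)\ge-\eta$.

*Proof.* We have $E\beta(l)=\sum_{t<1/2}\big(P(l=t)-P(l=1-t)\big)\beta(t)$. The coefficients are non-negative and sum to at most $1$. The same holds for $r$. ∎

### B. Proofs for Section 3

**Proof of Theorem 2.** Suppose (i)–(iii) hold. By (ii), $\phi(1-t)=1-\phi(t)$. Taking expectations in (i) gives
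$$p_\mu(s)=\phi(1-r)-\phi(l)=1-\phi(l)-\phi(r),\tag{1}$$
where $l=\mu(J(x)<s)$ and $r=\mu(J(x)>s)$. So the group's advantage over an individual in a situation is $\beta(l)+\beta(r)$, with $\beta(t)=t-\phi(t)$. Lemma 2 gives non-inferiority.

For odd $n$ and $t\le\frac12$,
$$\phi(t)-\psi(t)=\sum_{j<n/2}b_j\binom nj\big(t^j(1-t)^{n-j}-t^{n-j}(1-t)^j\big)\ge0.$$
Lemma 2 with $\beta=\phi-\psi$ shows that the median is at least as accurate.

Now suppose $F$ is non-inferior on $x$. Each environment below has a single true evaluation and at most three equiprobable situations.

*Step 1: two evaluations.* Call $(J,K)$ a *pair* if $J(x)<K(x)$, and put $\mu_t=tJ+(1-t)K$. Consider the two situations $\mu_t$ and $\mu_{1-t}$. Whether the truth is $J$ or $K$, individuals tend to be competent and have accuracy $\frac12$. Hence
$$p_{\mu_t}(s)+p_{\mu_{1-t}}(s)\ge1\qquad\text{for } s=J(x)\text{ and for }s=K(x).$$
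The two left-hand sides sum to at most $2$. So both inequalities are equalities, and the group chooses $J(x)$ or $K(x)$ with probability $1$. Put $\phi_{JK}(t)=p_{\mu_t}(J(x))$. Then $\phi_{JK}(1-t)=1-\phi_{JK}(t)$. Thus each of the two values is chosen with probability $\phi_{JK}(u)$ when its weight is $u$.

*Step 2: the pair does not matter.* Let $(J',K')$ be a pair with $J'(x)=J(x)$. Take the truth $J$ and the situations $tJ'+(1-t)K'$ and $(1-t)J+tK$. Again individuals tend to be competent and have accuracy $\frac12$. So $\phi_{J'K'}(t)+\phi_{JK}(1-t)\ge1$, that is, $\phi_{J'K'}\ge\phi_{JK}$. By symmetry the two functions are equal. The same argument, with truth $K$, applies if $K'(x)=K(x)$.

For two arbitrary pairs, we may assume $J(x)\le J'(x)$. Then $(J,K')$ is a pair, and $\phi_{JK}=\phi_{JK'}=\phi_{J'K'}$. Call the common function $\phi$.

Fix a pair. Let $b_j$ be the probability that $\bar F$ chooses $J(x)$ when $j$ individuals submit $J$ and the rest submit $K$. Then $\phi$ is the polynomial in (iii). The single situation $(K,\mu_t)$ with $t\le\frac12$ gives $\phi(t)\le t$, and in particular $b_0=0$. Comparing coefficients in $\phi(t)+\phi(1-t)=1$ gives the rest of (ii).

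*Step 3: arbitrary distributions.* Take any $\mu$ and $s\in V_x$, with $l,r$ as in (1). Choose a truth $S$ with $S(x)=s$, and form an environment from the following situations:

- $\mu$;
- if $r>0$, the distribution $rS+(1-r)K$, for some consistent $K$ with $K(x)>s$;
- if $l>0$, the distribution $lS+(1-l)K'$, for some consistent $K'$ with $K'(x)<s$.

When all three occur, the probabilities of overestimating are $r,1-r,0$, and those of underestimating are $l,0,1-l$. In every case, individuals tend to be competent. Their accuracies in the situations sum to $(1-l-r)+r+l=1$. Non-inferiority therefore gives
$$p_\mu(s)\ge1-\phi(l)-\phi(r)=\phi\big(\mu(J(x)\le s)\big)-\phi\big(\mu(J(x)<s)\big).$$
Sum over the values $s$ to which $\mu$ gives positive probability. The right-hand sides telescope to $1$, so all these inequalities are equalities. For any other $s$, both sides are then zero. This proves (1). Thus the two symmetric functions of the profile in (i) have the same expectation under every $\mu$, and Lemma 1 gives (i). ∎

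**Proof of Theorem 1.** (a) The median satisfies Theorem 2 with $\phi=\psi$. Conversely, an anonymous deterministic rule equals its symmetrization, so each $b_j$ is $0$ or $1$. By (ii), $n$ is odd. Take a profile with $j-1$ individuals at a low value, one at a middle value and the rest at a high value. Then (i) gives $b_j\ge b_{j-1}$. Hence $b_j=1$ exactly when $j>n/2$, which is the median rule.

(b) The "if" part is Theorem 5 of [3]. Conversely, the rule is non-inferior for every odd $n$, so (a) settles the case of three or more values. For two values, use induction on $n=2m-1$, the case $n=1$ being assumed. Write $\phi_n$ for the polynomial at size $n$.

If the rule is the majority rule at size $n$, then $\phi_n(t)\sim\binom{2m-1}{m}t^m$ as $t\to0$. Increasing accuracy in a single situation gives $\phi_{n+2}(t)\le\phi_n(t)$ for $t<\frac12$. If $b_j=1$ at size $n+2$ for some $j\le m$, then
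$$\phi_{n+2}(t)\ge\binom{2m+1}{j}t^j(1-t)^{2m+1-j},$$
which exceeds $\phi_n(t)$ for small $t$. So $b_j=0$ for $j\le m$, and (ii) gives the majority rule. ∎

For the binary example with $n=7$, direct expansion gives $t-\phi(t)=(1-2t)u(1+3u-25u^2)$, where $u=t(1-t)\le\frac14$. This is non-negative for $t\le\frac12$.

**Proof of Proposition 1.** Suppose the group is inferior on $x$ in an environment in which individuals tend to be competent on $x$. For each other issue $y$, choose consistent $J,K$ with $J(x)=K(x)$ and $J(y)<K(y)$.

For each original situation in which $y$ is overestimated with probability $t>\frac12$, add the situation $(J,\,tJ+(1-t)K)$ with the same weight. For each in which $y$ is underestimated with probability $t>\frac12$, add $(K,\,tK+(1-t)J)$ with the same weight. Then renormalize.

In every added situation, all probabilities of under- and overestimating are below $\frac12$. Each original probability $t>\frac12$ on $y$ is now matched by $1-t$. So individuals tend to be competent on every issue. In the added situations they are certainly right on $x$, so the group cannot gain there and remains inferior. ∎

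### C. Proof of Theorem 3

Jensen's inequality shows that averaging is $\rho$-non-inferior for convex $\rho$. All-or-nothing penalties are covered by Theorem 1(a).

Let $F$ be anonymous and $\rho$-non-inferior. Write $U$ for one individual's value on $x$ and $W$ for the group's. For each real $v$, fix a consistent $J^v$ with $J^v(x)=v$. Put $c=\lim_{e\downarrow0}\rho(e)$.

*Case 1: $c>0$.* I show that $\rho$ is all-or-nothing. Suppose it is not. Choose $h>0$ with $\rho(h)<c(1+2^{1-n})$, and let $\nu_t=(1-t)J^0+tJ^h$.

In the single situation $(J^0,\nu_{1/2})$ individuals tend to be competent, so
$$c\,P(W\ne0)\le\rho(h)/2<c\big(\tfrac12+2^{-n}\big).$$
The probability is a multiple of $2^{-n}$, and so it is at most $\frac12$. Likewise $P(W\ne h)\le\frac12$. Hence $W\in\{0,h\}$ at every profile consisting of $J^0$ and $J^h$.

Since $\rho$ is not constant on $(0,\infty)$, some $e>0$ has $\rho(e+h)>\rho(e)$. Take the truth $J^{-e}$ and two equiprobable situations: $\nu_t$, and one in which everybody reports the truth. The probabilities of overestimating are $1$ and $0$, so individuals tend to be competent. Therefore $E\rho(W+e)\le E\rho(U+e)$ under $\nu_t$, which says that $P(W=h)\le t$. The truth $J^{h+e}$ gives the reverse inequality.

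So $P(W=h)=t$ for all $t$. The derivative at $t=0$ of the left-hand side is, however, $0$ or $n$, because the rule is anonymous and deterministic. This contradicts $n\ge2$.

*Case 2: $c=0$.* First, for every $\mu$ and every real $s$,
$$E_\mu\,\rho(W-s)\le E_\mu\,\rho(U-s).\tag{2}$$
If $l,r\le\frac12$, use the single situation $(J^s,\mu)$. If $r>\frac12$, add the equiprobable situation $(J^s,\,rJ^s+(1-r)J^{s+\epsilon})$. Individuals then tend to be competent, and their expected penalty in the added situation is at most $\rho(\epsilon)$. Letting $\epsilon\downarrow0$ gives (2). The case $l>\frac12$ is symmetric.

*Convexity.* Let $a_0$ be the group's value when all submit $J^0$. By (2), $\rho(e+a_0)\le\rho(e)$ for all $e$. Thus $\rho$ vanishes on all positive multiples of $a_0$, which forces $a_0=0$.

For $h>0$, let $a=a(h)$ be the group's value when one individual submits $J^h$ and the others submit $J^0$. Apply (2) to $\nu_t$ and compare first-order terms at $t=0$. This gives
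$$\rho(e+a)-\rho(e)\le\tfrac1n\big(\rho(e+h)-\rho(e)\big)\qquad\text{for all }e.\tag{3}$$

I claim that $0\le a\le h$. If $a>h$, then (3) gives $\rho(e+a)\le\rho(e+h)$ for $e\ge0$, so $\rho$ is constant on $[h,\infty)$. Taking $e=0$ gives $\rho(h)\le\rho(h)/n$, so $\rho$ is identically zero. If $a<0$, then (3) gives $\rho(e+a)\le\rho(e)$ for $e\le-h$, so $\rho$ is constant on $(-\infty,-h]$. Taking $e=-h$ gives $0\le-\rho(h)/n$, so again $\rho$ is identically zero. Both are excluded.

Let $g$ be the convolution of $\rho$ with a smooth, even, compactly supported probability density, narrow enough that $g$ is not constant. Then $g$ is smooth and even, and it satisfies (3) with the same $a$. Divide by $h$ and let $h\downarrow0$. Every limit point $\gamma$ of $a/h$ satisfies $\gamma g'(e)\le g'(e)/n$ for all $e$. Since $g'$ takes both signs, $a/h\to1/n$.

Adding (3) for $g$ at $e$ and at $-e$ gives
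$$g(e+a)+g(e-a)-2g(e)\le\tfrac1n\big(g(e+h)+g(e-h)-2g(e)\big).$$
Dividing by $h^2$ and letting $h\downarrow0$ yields $g''(e)/n^2\le g''(e)/n$. So $g$ is convex.

As the density narrows, $g$ converges pointwise to the mean $\tilde\rho$ of the one-sided limits of $\rho$. Hence $\tilde\rho$ is convex and finite, and therefore continuous. It agrees with $\rho$ outside a countable set. Monotonicity of $\rho$ on each half-line, together with $c=0$, now gives $\rho=\tilde\rho$. So $\rho$ is convex.

*Uniqueness.* Assume the growth condition. Fix any $\mu$, and choose $B>0$ bounding $|U|$ and $|W|$. Put $R(u)=\int_0^u\rho$. Integrating (2) over $s\in[0,T]$ gives
$$E\big[R(T-W)-R(T-U)\big]\le E\big[R(-W)-R(-U)\big].$$
There is a sequence $T\to\infty$ along which $\rho(T+B)/\rho(T-B)\to1$, since otherwise $\rho$ would grow exponentially. Along it,
$$\frac{R(T-W)-R(T-U)}{\rho(T)}\to U-W.$$
Also $\rho(T)\to\infty$, by convexity. Hence $EU\le EW$. The same argument for $-U$ and $-W$ gives the reverse inequality. So $W-\frac1n\sum_iJ_i(x)$ has expectation zero under every $\mu$, and it vanishes by Lemma 1. ∎

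For the example with $\rho=\cosh-1$, the value $e^W$ equals the average of the $e^{J_i(x)}$, and $e^{-W}$ is at most the average of the $e^{-J_i(x)}$. So the group's penalty is at most the average individual penalty, whatever the truth.

### D. Proof of Theorem 4

Majority voting among an odd number of individuals is a composition of three-person majorities [18]. Thresholding commutes with medians, so the same holds for medians on a linear order. On a median-closed block, the median of any odd number of consistent evaluations is therefore consistent. Since both the median and a dictatorship are non-inferior, this proves the converse part of the theorem.

If $M$ is minimal inconsistent with domain $Y$, then for each $y\in Y$ some consistent evaluation $K^y$ agrees with $M$ on $Y\setminus\{y\}$. It necessarily differs from $M$ on $y$.

**Lemma 3.** If a block is not median-closed, there are consistent $K_1,K_2,K_3$ whose median $M$ is minimal inconsistent on a subset $Y$ of the block, with $|Y|\ge2$ and the following property. Within $Y$, each of $K_1,K_2$ differs from $M$ on exactly one issue, and these two issues are distinct. If $|Y|\ge3$, then $K_3$ differs from $M$ on exactly one further issue of $Y$ and agrees with it on the rest of $Y$.

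*Proof.* Take three consistent evaluations whose median is inconsistent on the block, and a minimal inconsistent restriction of that median, with domain $Y$. Each median value was submitted by someone, so $|Y|\ge2$. If $|Y|\ge3$, replace the three evaluations by $K^y$ for three distinct issues $y\in Y$. The median on $Y$ is unchanged. If $Y=\{x,y\}$, one of the original evaluations has the median value on $x$, and one has it on $y$. Neither has both, so these can serve as $K_1,K_2$. ∎

Let $F$ be collectively rational and non-inferior on every issue. Let $\phi_x$ be the polynomial of Theorem 2 for issue $x$. The next two steps are akin to the derivation of linear pooling in [15].

*The polynomial is constant across a block.* Let $M$ be minimal inconsistent on $Y$, with distinct $x,y\in Y$. Under $tK^x+(1-t)K^y$, equation (1) shows that the group departs from $M$ on $x$ with probability $\phi_x(t)$. It departs on $y$ with probability $\phi_y(1-t)$, and nowhere else in $Y$. It must depart somewhere, so $\phi_x(t)\ge1-\phi_y(1-t)=\phi_y(t)$. By symmetry, $\phi_x=\phi_y$.

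*The polynomial is linear unless the block is median-closed.* Let $\phi$ be the polynomial of a block that is not median-closed, and apply Lemma 3. I claim that
$$\phi(t_1)+\phi(t_2)+\phi(t_3)\ge1\qquad\text{whenever }t_i\ge0\text{ and }t_1+t_2+t_3=1.\tag{4}$$
If $|Y|\ge3$, use the distribution $\sum_it_iK_i$. The probabilities of departing from $M$ on the issues of $Y$ sum to the left-hand side of (4), which proves the claim.

Now let $Y=\{x,y\}$, with $K_1$ differing from $M$ on $x$ and $K_2$ on $y$. Equation (1) is unchanged if the order on an issue is reversed, so we may assume $K_1(x)>M(x)$ and $K_2(y)>M(y)$. Then $K_3(x)\le M(x)$ and $K_3(y)\le M(y)$. There are two cases.

- Some consistent $D$ has $D(x)=M(x)$ and $D(y)<M(y)$. Under $t_1K_1+t_2K_2+t_3D$, the group departs from $M$ on $x$ with probability $\phi(t_1)$, and on $y$ with probability $\phi(t_2)+\phi(t_3)$. This gives (4).
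- No such $D$ exists. Then every consistent evaluation with value $M(x)$ on $x$ exceeds $M(y)$ on $y$. In particular $K_3(x)<M(x)$. Under $\sum_it_iK_i$, the group chooses $M(x)$ with probability $1-\phi(t_1)-\phi(t_3)$, and exceeds $M(y)$ with probability $\phi(t_2)$. The first event implies the second, which gives (4).

Apply (4) to $(t,\frac12-t,\frac12)$ for $t\le\frac12$. Together with (iii) of Theorem 2, it forces $\phi(t)=t$. Hence $b_j=j/n$, which is a random dictatorship. ∎

### E. Proofs for Section 6

Fix a profile of odd length with median $M$. For a lottery over consistent evaluations, let $d_x$ be its probability of departing from $M$ on $x$. There are at most $2^k$ patterns of disagreement with $M$, so the attainable vectors $(d_x)$ form a compact polytope.

Following a random individual gives $d_x=l_x+r_x$. Since $l_x,r_x<\frac12$, this satisfies $(*)$ with $L=\frac13$. So the minimum defining $\pi$ exists, and $\pi\le\frac13$. Note also that $\sigma_n\ge0$ for every rule, since individuals may be certainly right.

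**Lemma 4.** Suppose a collectively rational randomized rule removes a share $\theta$ of errors and has $\sigma_n\le L$ for infinitely many $n$. Then for every profile of odd length, some lottery over consistent evaluations satisfies
$$d_x\le L+l_x+r_x-(\theta l_x-L)^+-(\theta r_x-L)^+\qquad\text{for all }x.\tag{5}$$

*Proof.* Let $\mu$ be the empirical distribution of the profile. Let $d_{x,n}$ be the probability that a group of $n$ individuals drawn from $\mu$ departs from $M$ on $x$.

Fix $x$, and choose a consistent $S$ with $S(x)=M(x)$. In the situation $(S,\mu)$, an individual's accuracy exceeds the group's by $d_{x,n}-l_x-r_x$.

If $\theta r_x>L$, add the situation $(S,\nu)$, where $\nu=r_xS+(1-r_x)K$ for a consistent $K$ with $K(x)>S(x)$. If the truth were $K$, individuals drawn from $\nu$ would be competent on every issue, with error probability $r_x$ on $x$. Hence $p_\nu(S(x))\le(1-\theta)r_x+o(1)$. So in $(S,\nu)$ an individual's accuracy exceeds the group's by at least $\theta r_x-o(1)$. If $\theta l_x>L$, add the symmetric situation for $l_x$.

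Make these situations equiprobable. Individuals tend to be competent on $x$, so along the given subsequence the average excess is at most $L$. Subtracting $L$ from each excess and summing gives
$$(d_{x,n}-l_x-r_x-L)+(\theta l_x-L)^++(\theta r_x-L)^+\le o(1).$$
Any limit point of $(d_{x,n})_{x\in X}$ along that subsequence is attainable and satisfies (5). ∎

**Proof of Theorem 5.** For $\theta=1$, the right-hand side of (5) is $(*)$. Lemma 4 therefore gives $\liminf_n\sigma_n\ge\pi$.

For the converse, put $L=\pi$. Adopt the median whenever it is consistent, and otherwise use a lottery satisfying $(*)$. Under competence on every issue, the law of large numbers shows that the median equals the true evaluation with probability tending to $1$. Since the truth is consistent, the rule is asymptotically infallible.

Fix an issue and a situation. Let $\hat l,\hat r$ be the fractions of the $n$ individuals who under- and overestimate, and put $w(t)=\min(t,1-t,L)$. At a profile whose median on this issue is correct, the rule is correct with probability at least $1-L-w(\hat l)-w(\hat r)$.

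The function $w$ is 1-Lipschitz, and $E|\hat l-l|$ and $E|\hat r-r|$ are each at most $1/(2\sqrt n)$. So the group's advantage over an individual in this situation is at least $G-n^{-1/2}$, where
$$G=\big(1-\psi(l)-\psi(r)\big)\big(1-L-w(l)-w(r)\big)-(1-l-r).$$
Define $\beta(t)=t-\psi(t)-\big(1-2\psi(t)\big)w(t)$. Expanding gives
$$G=-L+\beta(l)+\beta(r)+\big(\psi(l)+\psi(r)\big)L+\big(\psi(l)-\psi(r)\big)\big(w(r)-w(l)\big).$$
Since $|w(r)-w(l)|\le L$, it follows that $G\ge-L+\beta(l)+\beta(r)$.

Now $\beta(1-t)=-\beta(t)$. On $[0,L]$ we have $\beta(t)=-\psi(t)(1-2t)\ge-\psi(L)$. On $[L,\frac12]$ we have $\beta(t)=t-L-(1-2L)\psi(t)$. This is concave and vanishes at $\frac12$, so it too is at least $-\psi(L)$. By Hoeffding's inequality, $\psi(L)\le\psi(\frac13)\le e^{-n/18}$. Lemma 2 now yields
$$\sigma_n\le\pi+n^{-1/2}+2e^{-n/18}.$$

To remove the randomization, choose the same lottery for all reorderings of a profile, supported on at most $2^k$ evaluations. A profile with an inconsistent median is not unanimous, so it has at least $n$ distinct reorderings. Assign these reorderings to the evaluations in the lottery, matching each probability to within $1/n$. The reorderings are equiprobable in every situation, so accuracy changes by at most $2^k/n$. The rule still adopts the median whenever it is consistent. ∎

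**Proof of Theorem 6.** For a median-closed problem, the median is always consistent, so $\pi=0$.

*Lower bound.* Suppose the problem is not median-closed, and suppose that (5) can be satisfied at every odd profile for given $\theta$ and $L$. Take $K_1,K_2,K_3$ and $Y$ from Lemma 3. Form the profile with $m$ copies each of $K_1$ and $K_2$, and one of $K_3$. Its median is $M$.

The numbers $l_y,r_y$ for $y\in Y$ sum to at most $(2m+k)/(2m+1)$, and two of them are at least $m/(2m+1)$. Every consistent evaluation departs from $M$ somewhere in $Y$, so
$$1\le\sum_{y\in Y}d_y\le kL+\frac{2m+k}{2m+1}-2\Big(\frac{\theta m}{2m+1}-L\Big).$$
Letting $m\to\infty$ gives
$$L\ge\theta/(k+2).\tag{6}$$
With $\theta=1$, this is the lower bound on $\pi$.

*Upper bound.* Suppose that every odd profile admits a lottery with all $d_x\le\delta$, and put $L=\delta/(1+2\delta)$. Follow a random individual with probability $2L$, and use that lottery otherwise. The probability of departing from the median on $x$ is at most
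$$2L(l_x+r_x)+(1-2L)\delta=L+2Ll_x+2Lr_x.$$
Since $2Lt\le\min(t,L)$ for $t\le\frac12$, condition $(*)$ holds. Thus $\pi\le\delta/(1+2\delta)$.

One can always choose an issue uniformly at random and adopt a consistent evaluation that agrees with the median there. This gives $\delta=(k-1)/k$, and hence $\pi\le(k-1)/(3k-2)$.

*Attainment.* If any possible values of any $k-1$ issues can be completed consistently, keep the medians on a random set of $k-1$ issues. This gives $\delta=1/k$ and $\pi\le1/(k+2)$, and it yields the rule described in Section 6. For $k\ge3$, real variables with $x_k=x_1+\dots+x_{k-1}$ form such a problem, and it is not median-closed. For $k=2$, the two bounds coincide.

For the upper bound, let $\mathcal J$ consist of the vectors in $\{-1,0,1\}^k$ with at most one zero. Take $2k+1$ evaluations such that, on each issue $j$, the $j$th evaluation is $0$ and the others split evenly between $-1$ and $1$. Add $m$ copies each of $(0,1,\dots,1)$ and $(0,-1,\dots,-1)$.

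The median is the zero vector, and $l_1,r_1\to0$ as $m\to\infty$. Every consistent evaluation departs from the median on at least $k-1$ issues. Summing $(*)$ over the issues and letting $m\to\infty$ gives $k-1\le\pi+3(k-1)\pi$. So $\pi=(k-1)/(3k-2)$. ∎

**Proof of Proposition 2.** Lemma 4 and (6) give the lower bound. If $\pi=1/(k+2)$, use the optimal rule of Theorem 5 with probability $\theta$, and a dictatorship otherwise. This rule removes a share $\theta$ of errors. Its shortfall is $\theta$ times that of the optimal rule, and so tends to $\theta/(k+2)$. ∎
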